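# Global Convergence of EM, and Its Failure under the Enhanced M-Step, in Model-Based Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly-enhanced EM (DEEM) algorithm fits tensor normal mixtures with an explicit moment formula in place of the likelihood update of the covariances. Its theory assumes a large cluster separation and a good initial value. We ask whether these assumptions are demanded by the model or by the new M-step, and answer for the population algorithms on two balanced clusters. Standard EM needs neither. Once the tensor is larger than an absolute size, it converges to the truth from almost every start, for every separation and every unknown Kronecker covariance. Some size condition is necessary, because $2\times\cdots\times2$ tensors admit spurious likelihood maxima. DEEM needs both assumptions. For tensors of order $M$, the separation that guarantees local convergence is exactly $8\log M+4\log\log M+O(1)$. At very large separation, in every format, a random start is trapped near chance level.

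**Keywords:** Clustering; EM algorithm; Global convergence; Kronecker covariance; Partial trace; Tensor.

## 1 Introduction

When each observation is an array, an unrestricted Gaussian mixture has far too many covariance parameters. The tensor normal mixture model (TNMM) avoids this by giving the clusters a common covariance that is a Kronecker product, with one factor per mode. Mai, Zhang, Pan and Deng (2022) proposed the DEEM algorithm for this model. Its E-step selects variables with a lasso penalty. Its M-step estimates each covariance factor by a marginal second moment, which avoids the inner iteration needed for maximum likelihood. They proved that DEEM attains the minimax clustering rate if the separation is sufficiently large and the initial value is close to the truth.

The moment formula and the likelihood update agree at the true parameter, so the substitution looks harmless. Away from the truth, however, misassigned observations make the within-cluster scatter nonseparable, and the two updates treat such a matrix differently. We study whether this changes where the algorithm goes. To isolate the M-step, we work at the population level, where variable selection plays no role.

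For standard EM we prove global convergence with unknown covariance (Theorem 1). The only requirement is that the longest mode, and the product of the other modes, both exceed an absolute constant. The order, the separation and the condition numbers are unrestricted. The conclusion fails when all modes have length two (Proposition 1).

For DEEM we find two obstructions. The truth can be an unstable fixed point, and we determine up to an additive constant the separation that rules this out (Theorem 2). A very large separation creates a different problem: a single step can turn an accurate clustering rule into a nearly useless one, and the algorithm never recovers (Theorem 3).

Local convergence of EM-type methods has been studied by Balakrishnan et al. (2017) and Cai et al. (2019), and for tensors by Mai et al. (2022) and Cai et al. (2021). The results closest to Theorem 1 are those of Xu et al. (2016) and Daskalakis et al. (2017), who proved global convergence of population EM for two balanced Gaussians with *known* covariance. Wu and Zhou (2021) gave a sharp finite-sample analysis of that setting. Mai et al. (2022, Section 4.2) point out the gap between such results and tensors with unknown covariance. Spurious population maxima are known for three or more components (Jin et al., 2016). Proposition 1 obtains them with two.

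Replacing the M-step by an estimating equation is a general device (Elashoff and Ryan, 2004). For a single tensor normal population, McCormack and Hoff (2023) showed that the marginal, or partial trace, estimator can be much less efficient than maximum likelihood. The effects found here persist with infinite data. We are not aware of earlier work on the stability of DEEM or on the global behavior of either algorithm.

Section 2 sets up the model and Section 3 describes the two iterations. Section 4 states the theorems and Section 5 discusses their scope. All proofs are in the Supplementary Materials below.

## 2 The Model

### 2.1 Notation and preliminaries

We identify a tensor of format $p_1\times\cdots\times p_M$ with a vector in $\mathbb R^p$, where $p=\prod_m p_m$, and put $q_m=p/p_m$. Throughout, $M\ge2$ and $p_1\ge\dots\ge p_M\ge2$. The coordinate tensor at index $J$ is $\mathbf e_J$. We abbreviate $\mathbf e=\mathbf e_{(1,\dots,1)}$ and $\mathbf w=\mathbf e_{(2,\dots,2)}$, and use the same letters as matrix subscripts.

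We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the Loewner order. The standard normal density and distribution function are $\phi$ and $\Phi$.

Let $\mathcal K$ be the set of Kronecker products $\bigotimes_m\Sigma_m$ of positive definite $p_m\times p_m$ matrices. The *mode-$m$ marginal* $S^{(m)}$ of a symmetric $p\times p$ matrix $S$ is its partial trace over the other modes, divided by $q_m$. Taking marginals preserves $\preceq$, and

$$\|S^{(m)}\|\le \|S\|_*/q_m,\qquad G=(\operatorname{tr}G/p)^{1-M}\bigotimes_m G^{(m)}\quad\text{for }G\in\mathcal K.\tag{2.1}$$

### 2.2 The balanced tensor normal mixture

We consider the TNMM

$$X\sim\tfrac12N(\mu^*,\Sigma^*)+\tfrac12N(-\mu^*,\Sigma^*),\qquad \mu^*\ne0,\quad\Sigma^*\in\mathcal K,\tag{2.2}$$

in which both $\mu^*$ and $\Sigma^*$ are unknown. Its second moment is $W=\Sigma^*+\mu^*\mu^{*\top}$. The discriminant tensor is $2b^*$, where $b^*=\Sigma^{*-1}\mu^*$. The separation, as defined by Mai et al., is $\Delta=4\langle\mu^*,b^*\rangle$. We put $d=\sqrt\Delta/2$.

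The rule $\operatorname{sign}\langle b,X\rangle$ has clustering error

$$R(b)=\Phi\big(-|\langle b,\mu^*\rangle|/\sqrt{b^\top\Sigma^*b}\,\big),$$

with $R(0)=1/2$. The optimal error is $R_{\rm opt}=\Phi(-d)$.

Up to a constant, the population log-likelihood at covariance $\Sigma$ and means $\pm\Sigma b$ is

$$\ell(b,\Sigma)=\mathbb E\log\cosh\langle b,X\rangle-\tfrac12b^\top\Sigma b-\tfrac12\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}W)\}.$$

## 3 The two algorithms

### 3.1 The standard EM algorithm

Given $b$, the two posterior cluster probabilities differ by $\tanh\langle b,X\rangle$. The updated mean, the within-cluster scatter and the derivative of the updated mean are

$$T(b)=\mathbb E[X\tanh\langle b,X\rangle],\qquad S(b)=W-T(b)T(b)^\top,\qquad H(b)=\mathbb E[XX^\top\operatorname{sech}^2\langle b,X\rangle].$$

Both algorithms have the form

$$b^{(t+1)}=F(b^{(t)}),\qquad F(b)=\mathcal P(S(b))^{-1}T(b),\tag{3.1}$$

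where $\mathcal P$ maps positive definite matrices to $\mathcal K$. Standard EM uses

$$\mathcal P_{\rm EM}(S)=\operatorname*{argmin}_{\Sigma\in\mathcal K}\{\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\}.\tag{3.2}$$

### 3.2 The enhanced M-step

DEEM normalizes each marginal by its first diagonal entry, and takes the overall scale from the entry $(1,\dots,1)$:

$$\mathcal P_{\rm DEEM}(S)=S_{\mathbf{ee}}\bigotimes_m\big(S^{(m)}/S^{(m)}_{11}\big).\tag{3.3}$$

With this choice, (3.1) is Algorithm 1 of Mai et al. with expectations in place of averages and with zero penalty. That algorithm also updates the weights and treats the two means separately. Under (2.2) it preserves equal weights and opposite means, so from such a start it follows (3.1) exactly.

### 3.3 Common properties

For $Y\sim N(a,v)$, put $\alpha(a,v)=\mathbb E\tanh Y$ and $\beta(a,v)=\mathbb E\operatorname{sech}^2Y$. When the arguments are omitted, they are $a=\langle b,\mu^*\rangle$ and $v=b^\top\Sigma^*b$.

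**Lemma 1.** *We have $T(b)=\alpha\mu^*+\beta\Sigma^*b$ and $\Sigma^*/3\preceq S(b)\preceq W$. For both algorithms, $F$ is odd, bounded, smooth, and real analytic away from $0$. It fixes $0$ and $\pm b^*$.*

We call a fixed point *unstable* if the Jacobian $DF$ has an eigenvalue of modulus greater than one there.

**Lemma 2.** *For both algorithms, the initial values whose orbits converge to an unstable fixed point form a Lebesgue null set.*

## 4 Theoretical studies

### 4.1 Global convergence of standard EM

**Theorem 1.** *There is an absolute constant $N_0$ with the following property. Suppose that $p_1\ge N_0$ and $q_1\ge N_0$. Then, in every model (2.2):*

1. *the only local maxima of $\ell$ on $\mathbb R^p\times\mathcal K$ are $(\pm b^*,\Sigma^*)$;*
2. *standard EM converges to $b^*$ or $-b^*$ from almost every initial value.*

The theorem is not simply a perturbation of the known-covariance case. The separation may greatly exceed $p$, and then the fitted covariance can be arbitrarily far from $\Sigma^*$. The proof first shows that this cannot happen at a fixed point that is not unstable. The next result shows that this step can fail without a long mode, however large $p$ is.

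**Proposition 1.** *Let $p_1=\dots=p_M=2$, $\Sigma^*=I$ and $\mu^*=d\,\mathbf e$. For all sufficiently large $d$, standard EM has a fixed point $\bar b\ne0$ that attracts a neighborhood, gives a local maximum of $\ell$, and has $R(\bar b)=1/2$.*

### 4.2 Cluster separation

We now turn to DEEM. Put

$$\Delta_M=8\log M+4\log\log M.$$

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that the following hold in every format.*

1. *If $\Delta\ge\Delta_M+C_0$, then in every model (2.2), DEEM converges geometrically to $b^*$ from a neighborhood of $b^*$.*
2. *If $0<\Delta\le\max\{c_0,\Delta_M-C_0\}$, there is a model with separation $\Delta$, diagonal covariance and a two-sparse $b^*$ in which $b^*$ is unstable. In this model, $R(b^{(t)})$ fails to converge to $R_{\rm opt}$ for almost every initial value.*

So a separation assumption is necessary for DEEM, even for matrices and even with an arbitrarily good start. For large $M$, the threshold corresponds to $R_{\rm opt}\asymp1/(M\log M)$.

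In the example, the first index of each mode carries most of the variance. Formula (3.3) then extrapolates the variance of the entry $(2,\dots,2)$ from the entries near $(1,\dots,1)$. A relative error in $S_{\mathbf{ee}}$ reappears there with the opposite sign, multiplied by $M-1$.

### 4.3 Initialization

One might hope that a very large separation also removes the need for a good start. It does not. Let $P$ be the coordinate projection onto the entries none of whose indices equals $1$.

**Theorem 3.** *Fix a format and $\delta\in(0,1/2)$. Let $\Sigma^*=I$ and $\mu^*=d\,\mathbf e$. There is a constant $C$, depending only on the format and $\delta$, with the following property. If $\Delta\ge C$ and $\|PT(b^{(0)})\|\ge\delta$, then the DEEM iterates satisfy*

$$R(b^{(t)})\ge\tfrac12-C\Delta^{-(M-1)/2}\qquad\text{for all }t\ge1.$$

*In particular, for the random start $b^{(0)}\sim N(0,W^{-1})$, we have $\inf_{t\ge1}R(b^{(t)})\to1/2$ in probability as $\Delta\to\infty$.*

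This random start gives independent standard normal weights to the standardized entries of $X$. In the formats of Theorem 1, standard EM recovers the truth from it with probability one.

Accurate starts can be lost too. For any fixed $a>0$, the start $b^{(0)}=\mathbf w+(a/d)\mathbf e$ satisfies the hypothesis for some $\delta>0$ and all large $d$. Its error tends to $\Phi(-a)$, which may be $1\%$ or less. There is no conflict with Mai et al., whose initialization condition requires the parameters themselves to be close to the truth.

## 5 Discussion

At the population level, and for large formats, the need for a large separation and a good start comes from the enhanced M-step. This is compatible with the finite-sample advantage of DEEM reported by Mai et al., since only DEEM selects variables. It suggests combining their sparse E-step with a covariance update that increases the likelihood.

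Our results concern population iterations for two balanced clusters with a known center, and we make no finite-sample claims. We have not optimized $N_0$. The formats between Proposition 1 and Theorem 1, including long matrices with few rows, remain unclassified. The threshold in Theorem 2 is a worst case over covariances, and it may be smaller under a bound on their condition numbers.

## Supplementary Materials

### A. Preliminary results

Let $Y\sim N(a,v)$ with $a\ge0$ and $v>0$. Comparing the density at $y$ and $-y$ gives

$$\mathbb Ef(Y)=\mathbb E\{f(Y)\tanh(aY/v)\}\quad\text{for odd }f.\tag{A.1}$$

We use five elementary facts.

- **(F1)** By (A.1), an odd function that is nonnegative on $(0,\infty)$ has nonnegative mean. Hence $\alpha\ge0$ and $\partial_a^2\alpha=\mathbb E\tanh''Y\le0$. So $\alpha$ is increasing and concave in $a\geq0$, and $a\beta\le\alpha$.
- **(F2)** Stein's identity gives $\mathbb E[Y\tanh Y]=\alpha a+\beta v$. By (A.1) with $f(y)=y$, the difference $\mathbb E[Y\tanh Y]-a$ has the sign of $v-a$.
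- **(F3)** If $a=v$, then (A.1) gives $\alpha=\mathbb E\tanh^2Y=1-\beta$. Cauchy–Schwarz applied to $\mathbb E[Y\tanh Y]=v$ then gives $\alpha\ge v/(1+v)$.
- **(F4)** $\beta\sqrt v=\int\operatorname{sech}^2(y)\,\phi((y-a)/\sqrt v)\,dy\le\sqrt{2/\pi}$.
- **(F5)** By (A.1), $\partial_a\operatorname{var}|Y|=2\operatorname{cov}\{|Y|,\tanh(a|Y|/v)\}\ge0$. Hence $\operatorname{var}|Y|\ge(1-2/\pi)v\ge v/3$.

**Proof of Lemma 1.** The formula for $T$ is Stein's identity, as in the known-covariance analyses. For any $x$, (F5) gives
$$x^\top S(b)x\ge\operatorname{var}|\langle x,X\rangle|\ge x^\top\Sigma^*x/3 .$$
Thus $S(b)$ stays in a compact set of positive definite matrices, and $T$ is bounded. The map $T$ is smooth, and $\alpha,\beta$ are analytic for $v>0$.

For (3.2) we use geodesic convexity (Wiesel, 2012). The objective is coercive, so a minimizer exists. Whiten by any critical point, so that it becomes $I$. Every element of $\mathcal K$ is $\exp(A)$ for a Kronecker sum $A$ of symmetric matrices. Along $\exp(sA)$, the objective has second derivative $\operatorname{tr}\{A^2\exp(-sA)S\}$, which is positive for $A\ne0$. The critical point is therefore unique and nondegenerate, and $\mathcal P_{\rm EM}$ is analytic by the implicit function theorem. Also,

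$$\mathcal P_{\rm EM}(S)=I\iff S^{(m)}=I\text{ for all }m.\tag{A.2}$$

The map (3.3) is clearly analytic. Both maps fix $\mathcal K$ pointwise, and $T(b^*)=\mu^*$ by (F3). The remaining claims follow. ∎

**Proof of Lemma 2.** This is the stable manifold argument of Lee et al. (2019), written so that $DF$ need not be invertible everywhere. The matrix $DF(0)=\mathcal P(W)^{-1}W$ is invertible. By analyticity on $\mathbb R^p\setminus\{0\}$, $\det DF\ne0$ almost everywhere. So preimages of null sets under $F$ are null.

At an unstable fixed point, write $x=x_u+x_c$ according to the eigenvalues of modulus $>1$ and $\le1$. In suitable norms, $DF$ multiplies $\|x_u\|$ by at least $\rho_2$ and $\|x_c\|$ by at most $\rho_1$, where $1<\rho_1<\rho_2$.

Take a small ball $U$ around the fixed point. If the difference of two points of $U$ has $\|x_u\|\ge\|x_c\|$, so does the difference of their images, and $\|x_u\|$ grows by a fixed factor. Hence two distinct points whose orbits stay in $U$ must have $\|x_u\|<\|x_c\|$. Such points lie on a Lipschitz graph of positive codimension, which is null.

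Countably many such balls cover the unstable fixed points. An orbit converging to one of these points eventually stays in one of the balls. Taking preimages completes the proof. ∎

**Lemma A.** *Every orbit of standard EM converges to a fixed point. A fixed point $b$, with $\Sigma=\mathcal P_{\rm EM}(S(b))$, is unstable unless $H(b)\preceq\Sigma$. Every local maximum $(b,\Sigma)$ of $\ell$ is such a pair and satisfies $H(b)\preceq\Sigma$.*

*Proof.* Let $\Gamma(b)=\mathbb E\log\cosh\langle b,X\rangle$. On the ellipsoid $\mu^\top W^{-1}\mu<1$, let
$$\Psi(\mu)=\tfrac12\max_{\Sigma\in\mathcal K}\{\mu^\top\Sigma^{-1}\mu-\log\det\Sigma-\operatorname{tr}(\Sigma^{-1}W)\}.$$
Then $\nabla\Gamma=T$ and $\nabla^2\Gamma=H\succ0$. As a maximum of convex quadratics, $\Psi$ is convex. At the maximizing $\Sigma$ we have $\nabla\Psi(\mu)=\Sigma^{-1}\mu$ and $\nabla^2\Psi(\mu)\succeq\Sigma^{-1}$.

Thus $F=\nabla\Psi\circ\nabla\Gamma$, and $DF$ is similar to
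$$H^{1/2}(\nabla^2\Psi)H^{1/2}\succeq H^{1/2}\Sigma^{-1}H^{1/2}.$$
This proves the second claim.

Next consider the free energy (compare Neal and Hinton, 1998)
$$V(b)=\Gamma(b)+\Psi(T(b))-\langle b,T(b)\rangle,\qquad\nabla V(b)=H(b)\{F(b)-b\}.\tag{A.3}$$
Put $b'=F(b)$. Convexity of $\Psi$, and then strong convexity of $\Gamma$ on bounded sets, give
$$V(b')\ge\Gamma(b')+\Psi(T(b))-\langle b',T(b)\rangle\ge V(b)+c\|b'-b\|^2 .$$
On bounded sets, (A.3) also gives $\|\nabla V(b')\|\le C\|b'-b\|$.

A sequence with these two properties converges to any cluster point near which $V$ is real analytic (Attouch et al., 2013, Theorem 2.9, with the Łojasiewicz inequality). This covers every orbit with a nonzero cluster point. A bounded orbit with no such point converges to $0$.

Finally, the stationarity equations of $\ell$ say that $T(b)=\Sigma b$ and that $\Sigma$ is critical for (3.2) with $S=S(b)$. The Hessian of $\ell$ in $b$ is $H(b)-\Sigma$. ∎

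### B. Proof of Theorem 1

By Lemmas 2 and A, it suffices to show that a fixed point with $H\preceq\Sigma$ equals $\pm b^*$. In this section $C$ denotes absolute constants.

Standard EM is equivariant under invertible linear maps on each mode, so we may assume that the *fitted* covariance is $I$. Write $(\nu,G)$ for the true parameters in these coordinates. Put
$$\mu=b=T(b),\qquad D=\mu\mu^\top-\nu\nu^\top,\qquad\lambda=\|G\|,\qquad\Lambda=\max(1,\lambda).$$
Then $S=G-D$ has identity marginals by (A.2), and $H\preceq I$. We must prove that $D=0$.

Suppose that $\mu=0$. Then $H=S$ has trace $p$, so $H=I$ and $G=I-\nu\nu^\top$. This is impossible, because the eigenvalues of a Kronecker product form a rank-one array, which cannot differ from the all-ones array in exactly one entry.

So $\mu\ne0$. Choose the sign of $\nu$ so that $a=\langle\mu,\nu\rangle\ge0$, and let $v=\mu^\top G\mu$. The integrands of $T$ and $H$ are even, so we may compute them with $X\sim N(\nu,G)$. Then $Y=\langle\mu,X\rangle\sim N(a,v)$, and

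$$\mu=\alpha\nu+\beta G\mu,\qquad\|\mu\|^2=\alpha a+\beta v=\mathbb E[Y\tanh Y].\tag{B.1}$$

**Step 1: $\|D\|_*\le12\Lambda$.** We first bound $\nu-\mu=\mathbb E[X(1-\tanh Y)]$. If $v\le a$, then Cauchy–Schwarz and $H\preceq I$ give
$$\|\nu-\mu\|^2\le\mathbb E[(1-\tanh Y)^2\cosh^2Y]=\mathbb Ee^{-2Y}=e^{2(v-a)}\le1 .$$

Suppose instead that $v>a$. By (F2), $(1-\alpha)a\le\beta v$. With (B.1) this gives $(1-\alpha)\|\mu\|^2\le\beta v$, and hence $1-\alpha\le\beta\lambda$.

Let $h=G\mu/\sqrt v$, so that $\|h\|^2\le\lambda$. Let $\bar y=\mathbb E[Y\operatorname{sech}^2Y]/\beta$. By (F1), $\bar y\ge0$. By Stein's identity and (F1), $\bar y-a=v\,\mathbb E[\tanh''Y]/\beta\le0$. Now
$$\mathbb E[X\operatorname{sech}^2Y]=\beta\{\nu-h(a-\bar y)/\sqrt v\},$$
and this vector has norm at most $\sqrt\beta$ because $H\preceq I$. Therefore $\|\nu\|\le\beta^{-1/2}+a\sqrt{\lambda/v}$. Using (B.1) and (F4),
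$$\|\nu-\mu\|\le(1-\alpha)\|\nu\|+\beta\sqrt{v\lambda}\le\sqrt{(1-\alpha)/\beta}+2\beta\sqrt{v\lambda}\le3\sqrt\lambda .$$

In both cases, since $y(1-\tanh y)\le1/2$,
$$-\operatorname{tr}D=\|\nu-\mu\|^2+2\,\mathbb E[Y(1-\tanh Y)]\le10\Lambda .$$
The matrix $D$ has at most one positive eigenvalue, and it is at most $\lambda$ because $D\preceq G$. This proves Step 1.

**Step 2: $G$ is close to $I$.** Put $x=\|D\|_*/p$. Lemma 1 gives $G\preceq3S$, so $G^{(1)}\preceq3I$. As $G$ is a Kronecker product, $\lambda\le q_1\|G^{(1)}\|\le3q_1$. Step 1 then gives $x\le36/p_1$.

We have $\|G^{(m)}-I\|\le xp_m$ and $|\operatorname{tr}G/p-1|\le x$. By (2.1),
$$\lambda\le\prod_m\frac{1+36p_m/p_1}{1-36/p_1}.$$
For large $p_1$, the factor with $m=1$ is at most $38$. Each other factor is at most $\sqrt{p_m}$, because it is affine in $p_m$ and the bound holds at $p_m=2$ and at $p_m=p_1$. Hence $\Lambda\le38\sqrt{q_1}$.

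Let $\varepsilon=\sum_m1/q_m$. Since $q_1\ge2^{M-1}$, we have $\varepsilon\le(1+\log_2q_1)/q_1$. Applying Step 1 again,
$$\sum_m xp_m=\varepsilon\|D\|_*\le456\,(1+\log_2q_1)/\sqrt{q_1}.$$
This is as small as we wish when $N_0$ is large. Since $Mx\le\sum_mxp_m$, a second use of (2.1) gives

$$\eta:=\|G-I\|\le C\varepsilon\|D\|_*.\tag{B.2}$$

In particular, $\eta$ is as small as we wish.

**Step 3: $\|D\|_*\le C\eta$.** Put $r=\|\mu\|$ and $s=a/r$. Write $\nu=s\mu/r+\nu_\perp$ with $\nu_\perp\perp\mu$. Up to sign, the entries of $D$ in the directions $\mu$ and $\nu_\perp$ are $s\|\nu_\perp\|$, $r^2-s^2$ and $\|\nu_\perp\|^2$. We bound them in turn.

(a) Projecting (B.1) onto $\mu^\perp$ gives $\alpha\|\nu_\perp\|\le\beta\eta r$. Since $a\beta\le\alpha$, we obtain $s\|\nu_\perp\|\le\eta$.

(b) Let $\psi(z)=\mathbb E[Y_z\tanh Y_z]$ for $Y_z\sim N(z,v)$. Then $\psi(a)=r^2$, $\psi(v)=v$ and $|v-r^2|\le\eta r^2$. By (F1), $\psi'(z)\ge\alpha(z,v)$ for $z\ge0$. With $k=\max(a,v)$, concavity of $\alpha$ gives

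$$\eta r^2\ge|\psi(v)-\psi(a)|\ge|v^2-a^2|\,\frac{\alpha(k,v)}{2k}.\tag{B.3}$$

By (F3), $\alpha(k,v)\ge v/(1+v)$. Hence $|v-a|\le4\eta(1+v)$.

If $v\le1$, then $k\le2$, and $\alpha(k,v)/k\ge\alpha(2,v)/2$ is bounded below. So (B.3) gives $|v^2-a^2|\le C\eta r^2$. Also $|r^4-v^2|\le C\eta r^2$. Therefore $|r^2-s^2|=|r^4-a^2|/r^2\le C\eta$.

If $v>1$, then $|v-a|\le8\eta v\le v/2$. The bound $|\tanh y-1+y\operatorname{sech}^2y|\le Ce^{-y/2}$ shows that $|\psi'(z)-1|\le Ce^{-v/8}$ for $z\ge v/2$. Integrating from $v$ to $a$ gives $|r^2-a|\le C\eta ve^{-v/8}\le C\eta$. Again $|r^2-s^2|=|r^2-a|(1+a/r^2)\le C\eta$.

(c) If $\|\nu_\perp\|\le s$, then (a) gives $\|\nu_\perp\|^2\le\eta$. Otherwise $s^2\le\eta$ by (a), and $r^2\le C\eta$ by (b). Thus $1-\beta\le\mathbb EY^2\le C\eta$.

In this case let $z=G^{-1}\nu_\perp/\|\nu_\perp\|$. The variable $\langle z,X\rangle$ is independent of $Y$, so $H\preceq I$ gives
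$$\beta\{z^\top Gz+\langle z,\nu\rangle^2\}\le\|z\|^2 .$$
Both $z^\top Gz$ and $\|z\|^2$ are within $C\eta$ of $1$. Moreover $\langle z,\nu\rangle\ge\|\nu_\perp\|-C\eta\|\nu\|\ge\|\nu_\perp\|/2$. Hence $\|\nu_\perp\|^2\le C\eta$.

Step 3 and (B.2) give $\|D\|_*\le C\varepsilon\|D\|_*$. For large $N_0$ this forces $D=0$, and then $G=I$. ∎

### C. Proof of Proposition 1

**A fixed point on the line $\mathbb R\mathbf w$.** Take $b=y\mathbf w$ with $y>0$. Then $T(b)=\beta y\mathbf w$, where $\beta=\beta(0,y^2)$. The matrix $S(b)$ is diagonal. Its entries are $1+d^2$ at $\mathbf e$, $\omega(y)=1-\beta^2y^2$ at $\mathbf w$, and $1$ elsewhere. Since $\beta y=\mathbb E[Z\tanh(yZ)]$ for standard normal $Z$, the function $\omega$ is decreasing, with values in $[1/3,1)$.

By uniqueness, $\Sigma=\mathcal P_{\rm EM}(S)$ is invariant under sign changes within modes and under permutations of modes. So it is diagonal, with $\Sigma_{JJ}^{-1}=cz^{|J|}$, where $|J|$ counts the indices equal to $2$. Put $s_J=S_{JJ}/\Sigma_{JJ}$. By (A.2),
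$$\sum_Js_J=p,\qquad\sum_J(|J|-M/2)s_J=0 .$$
As $d\to\infty$, the second equation forces $z\to\infty$, uniformly in $y$. For $J$ other than the two corners, $s_J\le3s_{\mathbf w}/z\to0$. Hence $s_{\mathbf e},s_{\mathbf w}\to p/2\ge2$.

We have $F(y\mathbf w)=f(y)\mathbf w$, where $f(y)=y\beta s_{\mathbf w}/\omega$ is bounded and analytic. Choose $y_0$ with $\beta(0,y_0^2)=3/4$. For large $d$ we have $f(y_0)>y_0$. So $f(y)-y$ changes sign from positive to negative at an isolated zero $\bar y>y_0$.

Put $\bar b=\bar y\mathbf w$, so that $R(\bar b)=1/2$. By (A.3), $\bar b$ is a strict local maximum of $V$ along the line. At this point,

$$\beta s_{\mathbf w}=\omega(\bar y)\le\omega(y_0)<1.\tag{C.1}$$

**The transverse directions.** The matrices $\bigotimes_m\operatorname{diag}(\pm1,1)$ preserve the law of $X$ and fix $\bar b$. They act on the $\mathbf e_J$ by distinct characters. So $DF(\bar b)$ and $H(\bar b)$ are diagonal. Whiten by $\Sigma$. Then $H_{JJ}=\beta s_J$ for $\mathbf e_J\ne\mathbf w$, and the fitted mean has $\|\mu\|^2=(1-\omega)s_{\mathbf w}/\omega\le2p$.

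Perturb $\mu$ by $\epsilon\mathbf e_J$. To first order, $S$ changes by $-\epsilon\|\mu\|(\mathbf e_J\mathbf w^\top+\mathbf w\mathbf e_J^\top)$. The fitted covariance changes by a Kronecker sum with the same character as $\mathbf e_J$.

- If $J$ differs from $(2,\dots,2)$ in at least two modes, no nonzero Kronecker sum has this character. The corresponding entry of $DF$ is $\beta s_J$.
- If $J$ differs only in mode $m$, the change is $\kappa N$, where $N$ swaps the two indices of mode $m$. Stationarity of $\operatorname{tr}A+\operatorname{tr}\{\exp(-A)S\}$ gives $\kappa\operatorname{tr}(N^2S)=-2\epsilon\|\mu\|$, and $\operatorname{tr}(N^2S)=p$. The entry of $DF$ is $\beta s_J(1+2\|\mu\|^2/p)\le5s_J$.

By (C.1), the entry at $\mathbf e$ is at most $\omega(y_0)s_{\mathbf e}/s_{\mathbf w}$, which is below one for large $d$. The other transverse entries tend to zero.

The Hessian $\nabla^2V(\bar b)=H(DF-I)$ is therefore negative definite on $\mathbf w^\perp$. The transverse gradient of $V$ vanishes along the line. It follows that $\bar b$ is a strict local maximum and an isolated critical point of $V$. Since $F$ is continuous and does not decrease $V$, orbits that start near $\bar b$ stay near it. By Lemma A they converge to it.

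Finally, the definition of $\Psi$ gives $\ell(b,\Sigma')\le V(b)$ for every $\Sigma'\in\mathcal K$, with equality at a fixed point and its fitted covariance. So $\bar b$ gives a local maximum of $\ell$. ∎

### D. Proof of Theorem 2

Here we whiten by the *true* covariance. Then $b^*=\mu^*=du$ for a unit vector $u$, and (3.3) becomes
$$\widetilde{\mathcal P}(S)=\Sigma^{*-1/2}\,\mathcal P_{\rm DEEM}(\Sigma^{*1/2}S\Sigma^{*1/2})\,\Sigma^{*-1/2}.$$
Let $\Pi$ be the derivative of $\widetilde{\mathcal P}$ at $I$. Differentiating (3.1) gives

$$DF(b^*)=(I+d^2L)H,\qquad Lx=\Pi(xu^\top+ux^\top)\,u.\tag{D.1}$$

Here $H=h_0(I-uu^\top)+h_2uu^\top$, with
$$h_j=e^{-d^2/2}\int z^j\operatorname{sech}(d\cdot z)\,\phi(z)\,\mathrm dz .$$
These satisfy $0<h_2<h_0<1$ and $h_0\le\sqrt{\pi/2}\,e^{-d^2/2}/d$. As $d\to\infty$, the last bound is asymptotically exact and $h_2/h_0\to0$. As $d\to0$, we have $h_0=1-d^2+O(d^4)$ and $h_2=1-2d^2+O(d^4)$.

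**Part 1.** Suppose that $(1-\epsilon)I\preceq S\preceq(1+\epsilon)I$. Each of the $M$ marginals and $M+1$ scalars in (3.3) is then within a factor $1\pm\epsilon$ of its value at $S=I$. Hence $\|\Pi(A)\|\le(2M+1)\|A\|$. For $d\ge1$, (D.1) gives
$$\|DF(b^*)\|\le h_0\{1+(4M+2)d^2\}\le\sqrt{\pi/2}\,(4M+3)\,d\,e^{-d^2/2}.$$
The right side decreases in $d$. At $d^2=2\log M+\log\log M+C_0/4$ it is below one for all $M\ge2$, provided $C_0$ is large. So $F$ is a contraction near $b^*$.

**Part 2.** Take $\Sigma_m^*=\operatorname{diag}(1,\tau,\dots,\tau)$ with $0<\tau<1$, and $u=(\sqrt3\,\mathbf e+\mathbf w)/2$. Put $\rho_m=\prod_{l\ne m}\{1+(p_l-1)\tau\}^{-1}$.

If $A$ is supported on the plane spanned by $\mathbf e$ and $\mathbf w$, then $\widetilde{\mathcal P}(I+A)$ is diagonal. Its entries at $\mathbf e$ and $\mathbf w$ are

$$1+A_{\mathbf{ee}}\qquad\text{and}\qquad(1+A_{\mathbf{ee}})\prod_m\frac{1+\tau^{M-1}\rho_mA_{\mathbf{ww}}}{1+\rho_mA_{\mathbf{ee}}}.\tag{D.2}$$

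So this plane is invariant under $F$. As $\tau\to0$, the restriction of $L$ to it tends to $g\mathbf e^\top$, where $g=\frac32\mathbf e-\frac{\sqrt3}2(M-1)\mathbf w$.

Let $k_j=d^2h_j/(1-h_j)$. On the plane, the matrix determinant lemma gives
$$\lim_{\tau\to0}\frac{\det\{I-DF(b^*)\}}{\det(I-H)}=1-d^2\,\mathbf e^\top H(I-H)^{-1}g=1-\tfrac32k_2-\tfrac{3M}8(k_0-k_2).$$
A negative value means that $DF(b^*)$ has a real eigenvalue greater than one. So $b^*$ is unstable for small $\tau$ whenever

$$\tfrac32k_2+\tfrac{3M}8(k_0-k_2)>1.\tag{D.3}$$

As $d\to0$, we have $k_0\to1$ and $k_2\to1/2$. The left side of (D.3) increases with $M$, and it tends to $9/8$ when $M=2$. So (D.3) holds for all $M\geq2$ and all $d\le d_0$, where $d_0$ is an absolute constant. Put $c_0=4d_0^2$.

For $d\ge d_0$, continuity and the asymptotics above give $k_0-k_2\ge c\,d\,e^{-d^2/2}$. It therefore suffices that $Md\,e^{-d^2/2}$ exceed a certain constant. Suppose that $c_0\le\Delta\le\Delta_M-C_0$, which for large $C_0$ forces $M$ to be large. If $d^2\le\log M$, this quantity is at least $d_0\sqrt M$. Otherwise it is at least $e^{C_0/8}$. This proves the instability of $\pm b^*$.

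The origin is also unstable. Indeed, $W-\widetilde{\mathcal P}(W)$ has a zero $(\mathbf e,\mathbf e)$ entry and a nonzero $(\mathbf e,\mathbf w)$ entry. It is therefore not negative semidefinite, and $DF(0)=\widetilde{\mathcal P}(W)^{-1}W$ has an eigenvalue greater than one.

Now suppose that $R(b^{(t)})\to R_{\rm opt}$. Every cluster point $b$ of the orbit then has both $b$ and $F(b)$ on the line $\mathbb Ru$. On this line, $T(yu)=\gamma(y)u$, where $\gamma$ is odd and strictly increasing with $\gamma(d)=d$. Also $S=I+\kappa uu^\top$ with $\kappa=d^2-\gamma^2$.

If $\kappa\ne0$, all factors of the product in (D.2) lie strictly on the same side of $1$, because $A_{\mathbf{ee}}=3\kappa/4$ and $A_{\mathbf{ww}}=\kappa/4$. Then $u$ is not an eigenvector of $\widetilde{\mathcal P}(S)$. So $F(yu)\in\mathbb Ru$ only if $y\in\{0,\pm d\}$.

A bounded orbit whose cluster points are among finitely many fixed points converges to one of them. All three are unstable, so Lemma 2 completes the proof. ∎

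### E. Proof of Theorem 3

Constants here depend only on the format and $\delta$. For matrices, $A\asymp B$ means $cB\preceq A\preceq CB$. Let $b$ satisfy $\|PT(b)\|\ge\delta$, and put $b'=F(b)$. We show that, for large $d$, $b'$ satisfies both the same condition and the claimed error bound. The first assertion then follows by induction.

**The scatter is comparable to $W$.** Put $\gamma=\beta\|b\|$, so that $\gamma\ge\|PT(b)\|\ge\delta$. Put $\rho=\alpha^2+\gamma^2$. By Lemma 1 and Cauchy–Schwarz, $T(b)T(b)^\top\preceq\rho W$. Writing $Y=a+\|b\|Z$ and using (F5),
$$\rho=\mathbb E[(\alpha+\gamma Z)\tanh Y]\le\mathbb E|\alpha+\gamma Z|\le(\rho-\gamma^2/3)^{1/2}.$$
Hence $1-\rho\ge\delta^2/3$, and $S(b)\asymp W=I+d^2\mathbf{ee}^\top$.

**One step of DEEM.** It follows that $S_{\mathbf{ee}}\asymp d^2$ and $S^{(m)}\asymp\operatorname{diag}(d^2,1,\dots,1)$. Let $N$ be the diagonal matrix whose entry at $J$ is $d^{1-k}$, where $k$ is the number of indices of $J$ different from $1$. By (3.3),
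$$\mathcal P_{\rm DEEM}(S)=NQN\quad\text{with }Q\asymp I.$$

By (F4), the entry of $T(b)$ at $\mathbf e$ is $O(d)$ and the other entries are $O(1)$. Since $M\ge2$,
$$N^{-1}T(b)=d^{M-1}\{PT(b)+O(1/d)\}.$$
Let $x=Q^{-1}N^{-1}T(b)$. Then $\|x\|\le Cd^{M-1}$. Because $PQ^{-1}P\succeq cP$, we also have $\|Px\|\ge cd^{M-1}$ for large $d$. As $b'=N^{-1}x$,
$$\|Pb'\|\ge cd^{2M-2},\qquad\|(I-P)b'\|\le Cd^{2M-3},\qquad|\langle b',\mu^*\rangle|=|x_{\mathbf e}|\le Cd^{M-1}.$$
Thus $|\langle b',\mu^*\rangle|/\|b'\|\le Cd^{1-M}$, which gives the error bound.

Let $\beta'$ be the value of $\beta$ at $b'$. By these estimates and the integral in (F4), $\beta'\|b'\|\to\sqrt{2/\pi}$ as $d\to\infty$, uniformly in $b$. So $\|PT(b')\|=\beta'\|Pb'\|\to\sqrt{2/\pi}>\delta$, as required.

**The random start.** Write $b^{(0)}=W^{-1/2}g$ with $g\sim N(0,I)$. Then $|a|\le\|g\|$, $v\le\|g\|^2$ and $Pb^{(0)}=Pg$. Hence
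$$\|PT(b^{(0)})\|\ge\|Pg\|\min\{\beta(a,v):|a|\le\|g\|,\ 0\le v\le\|g\|^2\}.$$
The right side is almost surely positive and does not depend on $d$. Letting first $d\to\infty$ and then $\delta\to0$ proves the last assertion. ∎

## References

Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* 137, 91–129.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Annals of Statistics* 45, 77–120.

Cai, B., Zhang, J. and Sun, W. W. (2021). Jointly modeling and clustering tensors in high dimensions. arXiv:2104.07773.

Cai, T. T., Ma, J. and Zhang, L. (2019). CHIME: clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Annals of Statistics* 47, 1234–1267.

Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.

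Elashoff, M. and Ryan, L. (2004). An EM algorithm for estimating equations. *Journal of Computational and Graphical Statistics* 13, 48–65.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. arXiv:1609.00978.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 311–337.

Mai, Q., Zhang, X., Pan, Y. and Deng, K. (2022). A doubly enhanced EM algorithm for model-based tensor clustering. *Journal of the American Statistical Association* 117. arXiv:2012.10032.

McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv preprint.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368.

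Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing* 60, 6182–6189.

Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning* 4, 143–220.

Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of Expectation Maximization for mixtures of two Gaussians. arXiv:1608.07630.
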